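# A short proof of predefined-time convergence in distributed multiobjective resource allocation

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang et al. analyzed a distributed algorithm that minimizes a sum of weighted $L_p$ preference indices under a resource constraint, for strongly convex and smooth objectives on a connected undirected graph. Their main theorem gives an explicit error bound from a preset time onward, together with asymptotic convergence. We give a short, self-contained proof. The Lyapunov function is the squared error plus a single square, and its derivative is estimated with one use of Young's inequality. The error bound is the original one, and the conditions on its parameters no longer involve the largest Laplacian eigenvalue. These conditions are stated with the convexity and smoothness constants of the preference indices, which we bound explicitly. For $p=1$ they are the constants printed in the original theorem. For every $p>1$, an example shows that the printed constants admit parameters for which the bound is false.

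**Keywords** distributed optimization, multiobjective optimization, predefined-time convergence, Lyapunov function, weighted $L_p$ preference index

## 1 Introduction

In network resource allocation, agents divide a fixed resource so as to minimize their total cost, using only communication between neighbors. Yi, Hong and Liu [1] introduced an initialization-free primal-dual flow for this task. They proved exponential convergence for strongly convex costs without local constraints. Guo and Chen [2] used time-based generators to reach a neighborhood of the optimal allocation at a preset time. For agents with several conflicting objectives, Li and Ding [3] selected a compromise through the weighted $L_p$ preference index. Zhang et al. [4] combined these ideas, and their Theorem 1 is the subject of this paper.

The proof in [4] follows the method of [1]. It splits the dynamics into two subsystems by an orthogonal transformation and differentiates a four-term Lyapunov function with three parameters. Six cross terms are then estimated separately by Young's inequality. Later studies [5, 6] apply similar estimates to modified algorithms. For the standard primal-dual flow, which has no consensus dynamics on the multiplier, Qu and Li [7] use a cross term and a Schur complement argument.

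This paper makes three contributions.

(1) We prove the theorem with a two-term Lyapunov function having one parameter. Compared with [1, 4], there is no change of basis, only one cross term is estimated, and the largest Laplacian eigenvalue never appears.

(2) We show that the preference index of strongly convex and smooth objectives is strongly convex and smooth, with explicit constants. This step is used without proof in [4]. In [5], differentiability and a strong convexity modulus of the index are stated as an assumption.

(3) We correct one point of the statement. The parameter conditions in [4] use the constants of the individual objectives in place of those of the indices. This is valid for $p=1$. For each $p>1$ we show that it can make the error bound false, and that raising the threshold on one parameter restores the bound.

Several ingredients come from earlier work. The energy identity and the sum of the two auxiliary errors appear in [1], and the difference between the primal and multiplier errors appears in [4]. Writing the gain as the derivative of a clock follows [8]. The matrix $B$ below is used in [5] to weight the integral state of a different algorithm. Correcting an energy by a term built from an inverse operator is a familiar idea in hypocoercivity [9]. Our contribution to the argument is the particular square in (11) and its estimate (13).

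Section 2 fixes the setting, and Section 3 contains the whole proof. Section 4 gives the example, and Section 5 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $I$ for the identity matrix and $\mathbf 1$ for the all-ones vector in $\mathbb R^N$. A differentiable function $f$ is $l$-strongly convex if $(\nabla f(x)-\nabla f(y))^{\mathrm T}(x-y)\ge l\|x-y\|^2$ for all $x,y$, where $l>0$. It is $m$-smooth if $\nabla f$ is $m$-Lipschitz.

## 2 Preliminaries and problem formulation

### 2.1 Graph theory

Let $\mathcal G$ be a weighted graph on $N\ge2$ agents, with Laplacian $L$. When $\mathcal G$ is undirected and connected, $L$ is symmetric and positive semidefinite, and its kernel is spanned by $\mathbf 1$. Let $\mu=\lambda_2(L)$ be its smallest positive eigenvalue, and put

$$Q=\tfrac1N\mathbf 1\mathbf 1^{\mathrm T},\qquad P=I-Q,\qquad B=(L+Q)^{-1}.$$

Then $Q$ and $P$ are complementary orthogonal projections, and $y^{\mathrm T}Ly\ge\mu\|Py\|^2$. The symmetric matrix $B$ satisfies

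$$BQ=Q,\qquad BL=LB=P. \tag{1}$$

It maps the range of $P$ to itself, with eigenvalues in $(0,1/\mu]$ there.

### 2.2 Time-based generators

Fix $t_f>0$ and $\sigma>0$. A time-based generator is a nondecreasing $C^1$ function $F$ with $F(0)=0$ and $F(t)=1$ for $t\ge t_f$. (We read the condition $\dot F=1$ on $(0,t_f)$ in [4, Eq. (1)], which is incompatible with $F\in C^1$, as $\dot F>0$.) The associated gain and clock are

$$\gamma(t)=1+\frac{\dot F(t)}{1-F(t)+\sigma},\qquad s(t)=\int_0^t\gamma(\tau)\,d\tau .$$

Direct integration gives

$$s(t)=t+\ln\frac{1+\sigma}{\sigma}\qquad\text{for } t\ge t_f. \tag{2}$$

Throughout, a prime denotes $d/ds=\gamma^{-1}d/dt$.

### 2.3 Problem formulation

Agent $i$ has a decision $x_i\in\mathbb R$, a demand $d_i\in\mathbb R$ and objectives $C_i^1,\dots,C_i^K:\mathbb R\to\mathbb R$. The assumptions are those of [4].

**Assumption 1.** Each $C_i^k$ is $l_i^k$-strongly convex and $m_i^k$-smooth.

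**Assumption 2.** The agents communicate over a connected undirected graph $\mathcal G$.

Write $l_0=\min_{i,k}l_i^k$ and $m_0=\max_{i,k}m_i^k$. Given $p\in[1,\infty)$ and weights $\omega_i^k\ge0$ with $\sum_k\omega_i^k=1$, the preference index of agent $i$ is

$$u_i(x_i)=\Big[\sum_{k=1}^K\omega_i^k\big(C_i^k(x_i)-\min C_i^k\big)^p\Big]^{1/p}.$$

The problem to be solved is

$$\min_{x\in\mathbb R^N}\ U(x)=\sum_{i=1}^Nu_i(x_i)\qquad\text{subject to}\quad \mathbf 1^{\mathrm T}x=\mathbf 1^{\mathrm T}d. \tag{3}$$

In [4] the weights are

$$\omega_i^k=\frac{|C_i^k(\tilde x_i^{k*})|}{\sum_j|C_i^j(\tilde x_i^{j*})|}, \tag{4}$$

where $\tilde x^{k*}$ minimizes $\sum_iC_i^k(x_i)$ under the same constraint. Our proof works for arbitrary weights. We denote the smallest positive weight by $\underline\omega$.

## 3 Main results

### 3.1 Description of the algorithm

In vector form, the algorithm [4, Eq. (17)] reads

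$$\dot x=\gamma\,(-\nabla U(x)+\lambda),\qquad \dot\lambda=\gamma\,(-L\lambda-L\rho+d-x),\qquad \dot\rho=\gamma L\lambda, \tag{5}$$

with arbitrary initial values in $\mathbb R^N$. As in [4, Theorem 1], it uses the exact weights and minima that define $U$.

### 3.2 Convergence analysis

We first establish the regularity of the indices. We then prove the Lyapunov inequality and integrate it.

**Lemma 1.** Under Assumption 1, every $u_i$ is $l$-strongly convex and $m$-smooth, where

$$(l,m)=\begin{cases}(l_0,\ m_0),&p=1,\\ \big(\underline\omega^{1/p}\,l_0,\ (2p-1)m_0\big),&p>1.\end{cases} \tag{6}$$

*Proof.* Drop the index $i$, discard the objectives of zero weight, and put $f_k=C^k-\min C^k$. For $p=1$, $u$ is a convex combination of the $f_k$, and the claim is immediate.

Let $p>1$. Wherever $u>0$, the chain rule gives the continuous derivative

$$\nabla u=\sum_kc_k\nabla f_k,\qquad c_k=\omega^k(f_k/u)^{p-1}.$$

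Here $\underline\omega^{1/p}\le\sum_kc_k\le1$. The upper bound is Hölder's inequality, and the lower bound follows from $\sum_kc_kf_k=u\ge\underline\omega^{1/p}\max_kf_k$. If $u(x_0)=0$, then $x_0$ minimizes every $f_k$, so $u=O(|x-x_0|^2)$ and $\nabla u=O(|x-x_0|)$. Hence $u\in C^1(\mathbb R)$.

Away from the finitely many zeros of the $f_k$, the function $\nabla u$ is locally Lipschitz, and almost everywhere

$$\nabla^2u=\sum_kc_k\nabla^2f_k+(p-1)\Big[\sum_kc_k\frac{(\nabla f_k)^2}{f_k}-\frac{(\nabla u)^2}{u}\Big].$$

The bracket is nonnegative by the Cauchy–Schwarz inequality and $\sum_kc_kf_k=u$. It is at most $2m_0$, since smoothness gives $0\le f_k(x-\nabla f_k(x)/m_0)\le f_k(x)-(\nabla f_k(x))^2/(2m_0)$. As $l_0\le\nabla^2f_k\le m_0$ almost everywhere, we obtain $l\le\nabla^2u\le m$ almost everywhere. Integrating, and using the continuity of $\nabla u$ at the excluded points, proves the claim. ∎

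From now on, $l$ and $m$ are any constants for which all $u_i$ are $l$-strongly convex and $m$-smooth, such as those in (6). Necessarily $l\le m$. The right-hand side of (5) is globally Lipschitz in the state, so solutions exist for all $t\ge0$ and are unique.

Problem (3) has a unique minimizer $x^*$, and $\lambda^*=\nabla U(x^*)$ is a multiple of $\mathbf 1$. By (1), the vector $\rho^*=B(d-x^*)$ satisfies $L\rho^*=d-x^*$. Define

$$\xi=x-x^*,\qquad y=\lambda-\lambda^*,\qquad z=P(\rho-\rho^*),\qquad h=\nabla U(x)-\nabla U(x^*).$$

Then (5) gives

$$\xi'=-h+y,\qquad y'=-Ly-Lz-\xi,\qquad z'=Ly, \tag{7}$$

where

$$Pz=z,\qquad \xi^{\mathrm T}h\ge l\|\xi\|^2,\qquad \|h\|\le m\|\xi\|. \tag{8}$$

The squared error $E=\|\xi\|^2+\|y\|^2+\|z\|^2$ therefore satisfies

$$E'=-2\xi^{\mathrm T}h-2y^{\mathrm T}Ly\le-2l\|\xi\|^2-2\mu\|Py\|^2. \tag{9}$$

The only part of the state missing from the right-hand side is $z+Qy$. One additional square supplies it.

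**Lemma 2.** Let Assumptions 1 and 2 hold, and let

$$a\ge\frac{m^2+3+2\mu^{-2}}{2l}-1. \tag{10}$$

Then the function

$$W=aE+v^{\mathrm T}Bv,\qquad v=y+z-Q\xi, \tag{11}$$

satisfies $W'\le-E$ along (7).

*Proof.* By (7), $v'=-Lz-\xi+Qh-Qy$. Hence, by (1),

$$Bv'=g-q,\qquad\text{where}\quad q=z+Qy,\quad g=Q(h-\xi)-BP\xi. \tag{12}$$

Since $2v^{\mathrm T}g\le\|g\|^2+\|v\|^2$, we have

$$(v^{\mathrm T}Bv)'=2v^{\mathrm T}g-2v^{\mathrm T}q\le\|g\|^2+\|v-q\|^2-\|q\|^2. \tag{13}$$

Each of $g$, $v-q=Py-Q\xi$ and $q$ is a sum of two orthogonal vectors. With (8), this gives

$$\begin{aligned}
\|g\|^2&\le(m^2-2l+1+\mu^{-2})\|\xi\|^2,\\
\|v-q\|^2&\le\|\xi\|^2+\|Py\|^2,\\
\|q\|^2&=E-\|\xi\|^2-\|Py\|^2.
\end{aligned}$$

Condition (10) implies $a+1\ge[l^2+(1+\mu^{-1})^2]/(2l)\ge1+\mu^{-1}$, so $a\mu\ge1$. Adding $a$ times (9) to (13) and using (10) again, we obtain

$$W'\le-E-\big[2l(a+1)-m^2-3-\mu^{-2}\big]\|\xi\|^2-2(a\mu-1)\|Py\|^2\le-E.\qquad∎$$

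The error bound of [4] is expressed through the initial value of the function in [4, Eq. (64)]. In our variables that function is

$$\tilde V=\frac\theta2E+\frac\nu2\big(\|z\|^2+\|Py+z\|^2\big)+\frac\vartheta2\|\xi-y\|^2. \tag{14}$$

We need it only to state the same bound, and we never differentiate it.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $p\in[1,\infty)$, $t_f>0$ and $\sigma>0$. Let $l,m$ be common strong convexity and smoothness constants of the $u_i$, for instance (6). Take any $\vartheta>0$ and any $\nu,\theta$ with

$$\nu\ge\frac{3\vartheta+1}{2\mu},\qquad \theta\ge\frac{\nu^2-\vartheta\,(l-3/2-m^2/2)}{l}, \tag{15}$$

and put $\Psi=\vartheta/(\theta+3\nu+2\vartheta)$. Then every solution of (5) satisfies

$$E(t)\le c^2e^{-\Psi t}\quad\text{for all }t\ge t_f,\qquad\text{where}\quad c=\sqrt{\frac2\theta\Big(\frac{\sigma}{1+\sigma}\Big)^{\Psi}\tilde V(0)}. \tag{16}$$

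In particular, (5) solves (3) in the predefined time $t_f$ in the sense of [4]: for every agent $i$,

$$\lim_{t\to t_f}|x_i(t)-x_i^*|\le c,\qquad |x_i(t)-x_i^*|\le c\ \ (t>t_f),\qquad \lim_{t\to\infty}|x_i(t)-x_i^*|=0. \tag{17}$$

*Proof.* The first condition in (15) gives $\nu\ge\vartheta/\mu$ and $\nu^2\ge\vartheta/\mu^2$. The second then shows that $a=\theta/\vartheta$ satisfies (10).

From $v=Q(y-\xi)+(Py+z)$ we get $0\le v^{\mathrm T}Bv\le\|\xi-y\|^2+\mu^{-1}\|Py+z\|^2$. Moreover, $\|\xi-y\|^2\le2E$ and $\|z\|^2+\|Py+z\|^2\le3E$. Therefore

$$\theta E\le\vartheta W\le2\tilde V\le(\theta+3\nu+2\vartheta)E.$$

Lemma 2 now gives $W'\le-E\le-\Psi W$, and so

$$\theta E(t)\le\vartheta W(0)e^{-\Psi s(t)}\le2\tilde V(0)e^{-\Psi s(t)}.$$

Substituting (2) yields (16). Since $x$ is continuous and $|x_i-x_i^*|^2\le E$, (17) follows. ∎

**Remark 1.** The conclusion (17) is exactly [4, Eq. (60)]. The conditions [4, Eq. (61)] consist of our condition on $\nu$ and

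$$\theta\ge\max\Big\{\frac{\nu^2-\vartheta\,(l_0-3/2-m_0^2/2-\lambda_N(L^2))}{l_0},\ \frac{1-\vartheta\,(2\mu-\lambda_N(L^2)-1)}{2\mu}\Big\}, \tag{18}$$

where $\lambda_N(L^2)$ is the largest eigenvalue of $L^2$. The proof in [4] treats the $u_i$ as $l_0$-strongly convex and $m_0$-smooth. Whenever they are, and in particular for $p=1$, condition (18) implies our condition on $\theta$. Theorem 1 then covers every parameter choice allowed in [4].

For general $p$, Theorem 1 covers every $\vartheta$ and $\nu$ allowed in [4], and every $\theta$ above the explicit threshold given by (6) and (15). Thus parameters satisfying both the printed conditions and the printed conclusion always exist. Section 4 shows that (18) alone is not sufficient when $p>1$.

**Remark 2.** After Lemma 1, only the strong convexity and smoothness of the $u_i$ were used. Replacing $u_i$ by $C_i^k$ therefore also proves [4, Lemma 4], which concerns the computation of the points $\tilde x^{k*}$ in (4).

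## 4 Example

This section is not needed for the proof of Theorem 1. It shows why $l,m$ cannot in general be replaced by $l_0,m_0$.

Fix $p>1$, a connected undirected graph and a time-based generator. Fix any $\vartheta>0$, any $\nu$ as in (15), and any $\theta$ satisfying (18) with $l_0=m_0=1$. Choose $w\in(0,1)$ so small that $4w^{1/p}<\Psi$. Give every agent the data

$$d_i=0,\qquad C_i^1(x)=\tfrac12x^2-x+w,\qquad C_i^2(x)=\tfrac12x^2+1-w.$$

Then indeed $l_0=m_0=1$. By symmetry and uniqueness, $\tilde x^{1*}=\tilde x^{2*}=x^*=0$. The weights (4) are $w$ and $1-w$, so every index equals

$$u(x)=\tfrac12\big[w|x-1|^{2p}+(1-w)|x|^{2p}\big]^{1/p}.$$

Since $2p>2$, the function $|x|^{2p}$ vanishes at $0$ together with its first two derivatives. Thus $u$ is $C^2$ near $0$ and $\nabla^2u(0)=w^{1/p}$. Choose $r>0$ such that $\nabla^2u\le2w^{1/p}$ on $[-r,r]$.

Start (5) at $(r\mathbf 1,\lambda^*,\rho^*)$. Then $\xi=\alpha(s)\mathbf 1$, $y=\beta(s)\mathbf 1$ and $z=0$, where

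$$\alpha'=-\big(\nabla u(\alpha)-\nabla u(0)\big)+\beta,\qquad\beta'=-\alpha,\qquad\alpha(0)=r,\quad\beta(0)=0.$$

Neither this system nor $\tilde V(0)$ depends on $\sigma$. The function $R=\alpha^2+\beta^2$ satisfies $R'=-2\alpha(\nabla u(\alpha)-\nabla u(0))\le0$. Hence $|\alpha|\le r$, which gives $R'\ge-4w^{1/p}R$ and

$$R(s)\ge r^2e^{-4w^{1/p}s}. \tag{19}$$

Suppose that the first bound in (17) held for every $\sigma\in(0,1)$. As $\sigma$ varies, $s(t_f)$ takes every value above $t_f+\ln2$, so (2) would give $\alpha(s)=O(e^{-\Psi s/2})$. Theorem 1, applied with parameters satisfying (15) for the constants (6), shows that $\beta(s)\to0$. Therefore

$$\beta(s)=\int_s^\infty\alpha(\tau)\,d\tau=O(e^{-\Psi s/2}).$$

It follows that $R(s)=O(e^{-\Psi s})$, which contradicts (19). Hence (17) fails for some $\sigma\in(0,1)$, although the parameters satisfy all the conditions printed in [4].

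## 5 Conclusion

For strongly convex and smooth objectives on a connected undirected graph, the predefined-time bound of [4] follows from the energy inequality (9) and the single estimate (13). The parameter conditions depend on the graph only through $\lambda_2(L)$. For $p>1$ they must reflect the curvature of the preference indices, which Lemma 1 bounds explicitly.

Like the original theorem, the result assumes exact weights and ideal points. We have not analyzed the error caused by estimating them while (5) is running.
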